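# Two theorems on online covering integer programs with a noisy pattern

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study covering integer programs with 0-1 variables whose constraints arrive one by one and must be satisfied by irrevocable purchases. For $m$ constraints with at most $d$ nonzero coefficients each, the classical competitive ratio is $O(\log d\log m)$. We show that the dependence on $m$ disappears if the zero-nonzero pattern is slightly uncertain. An adversary who does not see the random choices of the algorithm selects the constraints and their order. Each coefficient is then replaced by zero independently with probability $\varepsilon\in(0,1/2]$, and unsatisfiable constraints are dropped. We give a randomized polynomial time algorithm whose expected cost is $O(\log d\,\log(\mu/\varepsilon))$ times the expected optimum. Here $\mu=1$ for equal costs and arbitrary nonnegative coefficients, $\mu=\lceil M\rceil$ for arbitrary costs and nonzero coefficients in $[1,M]$, and $\mu=d$ in general. The factor $\log d$ is necessary for every algorithm. For $\mu=1$, which includes weighted set cover, and every fixed rational $\varepsilon$, the whole bound is optimal up to an absolute constant among polynomial time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

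**Key words:** integer programming, online covering, smoothed analysis

## 1 Introduction

Decisions often have to be made before all constraints are known, and the known constraints are seldom exact. Papadimitriou and Yannakakis [13] asked what can be gained when unknown coefficients are confined to given limits or follow a distribution. Asratian and Kuzjurin [2] took up this question for covering programs with 0-1 variables, unit costs and nonzero coefficients in $[1,M]$. For the worst zero-nonzero pattern with $m$ rows, the optimum can change by a factor of order $m$ as the coefficients move in this interval. For a random pattern, under conditions on its density and on the right-hand sides, it hardly changes. The reason is that a random pattern can be covered several times for about the price of covering it once.

Their theorem concerns the value of the optimum and a completely random pattern. We ask whether the same effect helps to make decisions under incomplete information, and whether a little randomness in an arbitrary pattern is enough.

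Let $c_1,\dots,c_n$ be positive rational costs. Our programs are

$$\min\sum_{j=1}^n c_jx_j \tag{1}$$

$$\sum_{j=1}^n a_{tj}x_j\ge b_t,\qquad t=1,\dots,m, \tag{2}$$

$$x_j\in\{0,1\},\qquad j=1,\dots,n. \tag{3}$$

The costs are known in advance. Row $t$ is produced and treated as follows.

a) An adversary chooses a rational $b_t>0$ and a nonnegative rational vector $h_t$ with at most $d$ nonzero entries. The choice may depend on the earlier rows $a_1,\dots,a_{t-1}$, but not on the random choices of the algorithm.

b) Each entry of $h_t$ is *deleted*, that is, replaced by zero, independently with probability $\varepsilon$. The result is $a_t$. If $\sum_j a_{tj}<b_t$, the row is *void* and is omitted from (2).

c) The algorithm sees $a_t$ and $b_t$, but not $h_t$. Unless the row is void, the algorithm must satisfy it at once by *buying* columns, that is, by setting variables to 1 permanently.

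Let $Z$ be the optimum of the resulting program. An algorithm has *ratio* $\rho$ if its expected cost is at most $\rho\,\mathbf EZ$ against every adversary. This is a smoothed competitive ratio in the spirit of [16, 3]. *Set cover* is the case of $(0,1)$-vectors $h_t$ and $b_t=1$. Polynomial time will mean expected polynomial time.

Without noise, set cover has ratio $O(\log d\log m)$ [1, 4]. Gupta and Nagarajan [10] obtained $O(\log d\log \ell)$ for all programs (1)-(3), where $\ell\le m$ is the largest number of nonzero entries in a column. Korman [12] showed that a product of two logarithms is unavoidable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In terms of $d$ alone, every ratio below $d-1$ is NP-hard for fixed $d\ge3$, even offline [6].

The ratio $O(\log mn)$ is known for set cover when the rows are drawn independently from a known distribution [7], when they arrive in random order [8], and when they are independent and a sample of each is given beforehand [9]. See also [11] for algorithms that receive a sample of the input. In our model the order is adversarial and nothing is known about future rows.

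We prove that the ratio $O(\log d\,\log(1/\varepsilon))$ is attainable for weighted set cover, for weighted multicover, and for all programs with equal costs. The last class contains the programs of [2], with no restriction on $M$ or on the right-hand sides. Thus the loss of one percent of the entries reduces the ratio to $O(\log d)$, independently of $m$, $n$ and $\ell$. For arbitrary costs we obtain $O(\log d\,\log(M/\varepsilon))$ if the nonzero coefficients lie in $[1,M]$, and $O(\log d\,\log(d/\varepsilon))$ in general. Section 2 gives the lower bounds, and Sections 3 and 4 give the algorithm and its analysis.

The algorithm builds on the multiplicative updates and randomized rounding of [1, 4], and on the knapsack cover inequalities of [5], which were used online in [10]. The analysis develops the observation of [2] that a solution which survives many random rows must satisfy most of them with a margin. In place of the first moment count of [2] we use an entropy inequality, related to the posterior sampling argument of Russo and Van Roy [15]. It is localized so that the number of variables does not enter.

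## 2 Worst pattern analysis

We first show how much of the difficulty an adversary can preserve under noise. We use the following consequence of a theorem of Trevisan [17]. There is a constant $q_0\ge3$ such that, for every fixed $q\ge q_0$, it is NP-hard to approximate unit cost set cover with sets of size at most $q$ within the factor $\frac12\ln q$.

**Theorem 1.** There is an absolute constant $\gamma>0$ such that the following holds for unit cost set cover and every $0<\varepsilon\le1/2$.

(i) For $d\ge2^{15}$, every online algorithm has ratio greater than $\frac1{25}\ln d$.

(ii) If $\varepsilon$ is a fixed rational number and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no polynomial time online algorithm has ratio $\gamma\ln d\,\ln(1/\varepsilon)$ for all $d\ge 2^{15}$.

The proof combines the tree construction of [12] with the use of many copies to withstand deletions, as in [14].

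**Proof.** 1. *Construction.* Let $s\ge3$. Take a feasible set cover instance $I$ with optimum $\tau\ge1$, at most $2^s$ elements and at most $2^s$ sets, each of size at most $1/\varepsilon$. Take also a complete binary tree of depth $s$. For each leaf and each set of $I$ introduce $8^s$ columns. There are at most $32^s$ columns in all.

Choose a uniformly random path $v_1,\dots,v_{s+1}$ from the root to a leaf. In phase $i=1,\dots,s$ present one row for each element of $I$. Before deletion, this row has a 1 in each column whose leaf is below $v_i$ and whose set contains the element.

A column has at most $s/\varepsilon$ ones, so it loses none of them with probability at least $(1-\varepsilon)^{s/\varepsilon}\ge4^{-s}$. Let $W$ be the event that every set of $I$ has such an intact column at the leaf $v_{s+1}$. Then

$$1-\mathbf P\{W\}\le2^s\exp(-2^s)<0.01.$$

On $W$ no row is void and $Z\le\tau$. In every case $Z\le s2^s$. Hence

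$$\mathbf EZ\le\tau+s4^s\exp(-2^s)\le2\tau.$$

Consider an algorithm with ratio $\rho$. Let $N_i$ be the number of columns bought by the end of phase $i$ whose leaves are below $v_i$. Given everything up to that moment, $v_{i+1}$ is a uniformly random child of $v_i$. On average, half of these $N_i$ columns therefore belong to the other child. The columns lost in this way in different phases are distinct, so the expected cost is at least $\frac12\sum_i\mathbf EN_i$. For $N=\min_iN_i$ we obtain

$$\mathbf EN\le4\rho\tau/s. \tag{4}$$

On $W$, the columns counted by any $N_i$ yield a cover of $I$ with at most $N_i$ sets.

2. *Arbitrary algorithms.* Let $I$ have one element and one set, and put $s=\lfloor\log_{32}d\rfloor$. Then $\mathbf EN\ge0.99$, and (4) gives $\rho\ge s/5>\frac1{25}\ln d$.

3. *Polynomial time algorithms.* Put $\gamma=\min\{1/250,\,1/(25\ln q_0)\}$. For $\varepsilon>1/q_0$, assertion (ii) follows from (i). Otherwise let $q=\lfloor1/\varepsilon\rfloor$, and let $I$ be any instance with sets of size at most $q$. Take the least admissible $s$ and $d=32^s$. The construction has size polynomial in that of $I$.

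Suppose that $\rho\le\gamma\ln d\ln(1/\varepsilon)$. By (4) and Markov's inequality, with probability at least $0.74$ a simulation of the algorithm yields a cover of $I$ of size at most

$$16\rho\tau/s\le56\gamma\tau\ln(1/\varepsilon)\le112\gamma\tau\ln q<\tfrac12\tau\ln q.$$

If the simulation is stopped at 100 times the bound on its expected running time, it still succeeds with probability greater than $2/3$. Trevisan's theorem now gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 3 Noisy case analysis

The next theorem is the principal result of the paper.

**Theorem 2.** Let $d\ge2$, and let the programs and the number $\mu$ satisfy one of the following conditions:

(A) all costs are equal and $\mu=1$;

(B) all nonzero coefficients lie in $[1,M]$ and $\mu=\lceil M\rceil$;

(C) the costs and coefficients are arbitrary and $\mu=d$.

There is a randomized polynomial time online algorithm which is given $d$ and $\mu$, but not $\varepsilon$, and which has ratio

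$$K\ln d\,\ln(\mu/\varepsilon)$$

for every $0<\varepsilon\le1/2$. Here $K$ is an absolute constant.

The deletion probabilities need not be equal, and the values may also be random.

**Corollary 1.** The same bound holds if, given the past and $b_t$, the entries of $a_t$ are independent nonnegative rational random variables, at most $d$ of them are not identically zero, and $\mathbf P\{a_{tj}=0\}\ge\varepsilon$ for all $j$.

Indeed, such an entry has the same distribution as $\xi h$, where $\xi$ is a $(0,1)$-variable with $\mathbf P\{\xi=0\}=\varepsilon$, and $h$ is independent of $\xi$ with $\mathbf P\{h=u\}=\mathbf P\{a_{tj}=u\}/(1-\varepsilon)$ for $u>0$. Let the adversary draw the variables $h$, and condition on its random choices.

We now prepare the proof of Theorem 2. Rounding the costs down to integer powers of 2 changes the ratio by a factor of at most 2, so we assume that all costs have this form. Their distinct values are called *scales*. For a vector $a$ and a set $X$ of columns, write $a(X)=\sum_{j\in X}a_j$.

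The algorithm keeps a nonnegative vector $y$, the *state*, which is initially zero and never decreases. Column $j$ is *saturated* if $y_j\ge1$.

**Definition.** Given a state $y$, a row $(a,b)$ and a scale $\kappa$, put

$$F=\{j:\ y_j\ge1\ \text{ or }\ c_j<\kappa\},\qquad r=b-a(F).$$

The scale is *open* if $r>0$. In this case put

$$\psi(l)=\sum_{j\notin F}y_j\min\{1,\,la_j/r\},\qquad l=0,1,2,\dots$$

The *index* of an open scale is the positive integer

$$k=1+\Big\lfloor\max_{l\ge0}\,(\psi(l)-4l)\Big\rfloor.$$

A large index means that random rounding of $y$ is unlikely to violate the row. Put

$$w_k=\min\{1,\ 2\mu(4/5)^k\}.$$

The *increment* $\delta^\kappa$ of an open scale $\kappa$ with index $k$ is the vector given by

$$\delta^\kappa_j=\frac{\kappa w_k}{c_j}\min\{1,\,ka_j/r\}\quad(j\notin F),\qquad\delta^\kappa_j=0\quad(j\in F). \tag{5}$$

If $\kappa$ is not open, put $\delta^\kappa=0$. To *apply* a vector $\delta$ means to replace each $y_j$ by $y_j+\delta_j(y_j+1/d)$.

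**Algorithm.** At the start choose independent numbers $U_1,\dots,U_n$, uniform in $(0,1)$. For each non-void row $(a,b)$ do the following.

*Step 1.* Compute all increments $\delta^\kappa$ from the current state, and apply their sum.

*Step 2.* Take the scales $\kappa$ in turn. While $\kappa$ is open, its index satisfies $w_k=1$, and some unsaturated column $j$ has $c_j=\kappa$ and $a_j>0$, apply $\delta^\kappa$ and then replace this $y_j$ by $\max\{y_j,1\}$. Recompute $F$, $r$ and $k$ after every iteration.

*Step 3.* Buy all columns with $y_j\ge U_j$.

*Step 4.* While the row is violated, buy a cheapest unbought column with $a_j>0$, breaking ties in favour of larger $a_j$.

Every iteration of Step 2 saturates a new column. The digits of $U_j$ can be drawn as needed, and the algorithm runs in polynomial time. Observe that the states depend only on the rows, and hence are independent of $U=(U_1,\dots,U_n)$.

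Two elementary lemmas will be needed.

**Lemma 1.** Suppose that an open scale has index $k\ge2$. Then the row is not void. Let $p$ be the least number of columns outside $F$ whose coefficients sum to at least $r$, and let $T=\{j:y_j\ge U_j\}$. Then

$$p\cdot\mathbf P_U\{a(T\cup F)<b\}\le2(4/5)^k.$$

**Proof.** The maximum in the definition of $k$ is attained at some $l_0\ge1$, and $\psi(l_0)\ge4l_0+k-1$. Thus $\psi(1)\ge\psi(l_0)/l_0>4$. Since $y_j<1$ outside $F$, we get $\sum_{j\notin F}a_j>r$, so the row is not void.

Let $P$ be the probability in the statement. For $l\ge1$, the event $a(T\cup F)<b$ implies

$$Y_l:=\sum_{j\in T\setminus F}\min\{1,la_j/r\}<l.$$

Using $e^{-u}\le1-u/2$ for $0\le u\le1$, we obtain

$$P\le e^l\,\mathbf Ee^{-Y_l}\le\exp\{l-\psi(l)/2\}. \tag{6}$$

For $l=l_0$ this gives $P\le e^{-k/2}$.

Suppose that $p\ge2$. The $p-1$ largest coefficients outside $F$ sum to less than $r$, so they contribute less than 1 to $\psi(1)$. The other coefficients contribute more than 3, and each of them satisfies $(p-1)a_j<r$. Hence $\psi(p-1)\ge3(p-1)$, and (6) gives $P\le e^{-(p-1)/2}$. This also holds for $p=1$.

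The geometric mean of the two bounds gives

$$pP\le pe^{-(p-1)/4}e^{-k/4}\le2(4/5)^k.\qquad∎$$

**Lemma 2.** Let $h$ be a nonnegative vector, $X$ a set of columns and $r>0$. Let $D$ be the least size of a set $Q\subseteq X$ with $h(X\setminus Q)<r$. Then, for every $k\ge1$,

$$\sum_{j\in X}\min\{1,kh_j/r\}\ge\min\{k,D\}.$$

**Proof.** Let $Q=\{j\in X:kh_j>r\}$. If $|Q|\ge D$, the terms with $j\in Q$ sum to at least $D$. Otherwise $h(X\setminus Q)\ge r$, and the remaining terms sum to at least $k$. ∎

**Proof of Theorem 2.** We may assume that the adversary is deterministic, so that the rows are defined on a finite probability space. Let $S$ be the set of columns of an optimal solution, chosen by a fixed rule. Thus $c(S)=Z$. Put

$$L=2\ln(3d+3),\qquad C=40\ln(\mu/\varepsilon).$$

Note that $C\ge40\ln(2\mu)>27$. An *update* is either the contribution of one open scale to Step 1 or one iteration of Step 2. Each update has a scale $\kappa$ and an index $k$.

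1. *Total size of the updates.* Every applied vector has $\delta_j\le2$, because $\sum_{\kappa\le c_j}\kappa\le2c_j$. Also, $\delta_j=0$ if $j$ is saturated. Applying $\delta$ multiplies $dy_j+1$ by $1+\delta_j\ge e^{\delta_j/2}$. The quantity $dy_j+1$ starts at 1, and just after its last positive increment it is at most $3(d+1)$. Therefore

$$\text{the increments applied to any one column sum to at most }L. \tag{7}$$

Since $S$ satisfies every non-void row, $a(S\setminus F)\ge r$ in every update. By (5) and Lemma 2, $\sum_{j\in S}c_j\delta_j^\kappa\ge\kappa w_k$. Together with (7), this gives

$$\sum_{\text{all updates}}\kappa w_k\le LZ. \tag{8}$$

2. *Cost of Step 4.*

**Proposition 1.** Fix all rows, and consider one non-void row and one scale $\kappa$. If $\kappa$ is not open in Step 1, then Step 4 buys no column of cost $\kappa$. If it is open with index $k$, then the columns of cost $\kappa$ bought in Step 4 have expected total cost at most $\kappa w_k$.

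To prove this, take any state $y'$ occurring during the treatment of the row, including the initial one. Mark the associated objects by primes. When Step 4 buys a column of cost $\kappa$, all columns of $T'\cup F'$ with a positive coefficient have already been bought. Such a purchase therefore requires that $\kappa$ be open in the state $y'$ and that $a(T'\cup F')<b$. This proves the first assertion.

Moreover, Step 4 buys at most $\mu p'$ columns of cost $\kappa$. In case (A), it buys in order of decreasing coefficient, and the $p'$ largest coefficients outside $F'$ suffice. In case (B), $r'\le Mp'$ and every purchase contributes at least 1. In case (C), the row has at most $d$ nonzero entries.

If $w_{k'}<1$, then $k'\ge2$, and Lemma 1 bounds the expected cost by

$$2\kappa\mu(4/5)^{k'}=\kappa w_{k'}.$$

If $w_k<1$, we use this bound for the state at the beginning of Step 1. If $w_k=1$, we use the state at the end of the loop for $\kappa$ in Step 2. In that state the scale is not open, or $w_{k'}<1$, or all columns of cost $\kappa$ with $a_j>0$ are saturated. In each case the expected cost is at most $\kappa=\kappa w_k$. This proves Proposition 1.

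By (8), the total expected cost of Step 4 is at most $L\,\mathbf EZ$.

3. *Cost of Step 3.* Given the rows, its total expected cost is at most the final value of $\sum_jc_jy_j$. The definition of the index gives $\psi(k)<5k$. Hence the increment of one update raises $\sum_jc_jy_j$ by

$$\sum_jc_j\delta_j^\kappa(y_j+1/d)\le\kappa w_k(\psi(k)+1)\le6\kappa kw_k.$$

An iteration of Step 2 adds at most $\kappa$ more. It has $w_k=1$, and therefore $k\le5\ln(2\mu)\le C$. By (8), all iterations of Step 2 together contribute at most $7CLZ$.

Put

$$V=\mathbf E\sum_{\text{updates of Step 1}}\kappa kw_k.$$

We have shown that the expected cost of the algorithm is at most

$$6V+(7C+1)L\,\mathbf EZ. \tag{9}$$

The noise has not been used so far. It enters through the following statement, which is proved in Section 4.

**Proposition 2.** $V=O(C\ln d)\,\mathbf EZ$, with an absolute implied constant.

Substituting this in (9) proves Theorem 2. ∎

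## 4 Proof of Proposition 2

By (8), the updates with $k\le C$ contribute at most $CL\,\mathbf EZ$ to $V$. For larger indices we show that a set of columns chosen before the deletions either receives large increments or has a substantial chance of violating the row. We then transfer this statement to $S$, which depends on the deletions.

For a row $(a,b)$, a scale $\kappa$ and the state at the arrival of the row, define

$$G_j^\kappa=\delta_j^\kappa\,\mathbf 1\{\kappa\text{ is open},\ k>C\},$$

$$B^\kappa_i(X)=\mathbf 1\{\kappa\text{ is open},\ k=i,\ a(X\cup F)<b\}\qquad(i>C/2).$$

By Lemma 1 these quantities vanish for void rows. Put $\varphi_i=2iw_i(9/8)^i$. For $i>C/2$ we have $\mu\le e^{i/20}$, and hence

$$\varphi_i\le4\mu i\,(0.9)^i\le4i\,(0.95)^i. \tag{10}$$

**Lemma 3.** Fix a state, a row $(h,b)$ before deletion, a scale $\kappa$ and a set $X$ of columns. With expectations taken over the deletions in this row,

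$$\mathbf E\big[\kappa kw_k\mathbf 1\{\kappa\text{ is open},\,k>C\}\big]\le3C\sum_{j\in X}c_j\,\mathbf EG_j^\kappa+\kappa\sum_{i>C/2}\varphi_i\,\mathbf EB_i^\kappa(X).$$

**Proof.** Condition on the entries in $F$. This fixes $r$, and we may assume that $r>0$. We may also assume that $X\cap F=\emptyset$. Let $Q\subseteq X$ be a smallest set with $h(X\setminus Q)<r$, and let $D=|Q|$.

Restoring one deleted entry outside $F$ raises each $\psi(l)$ by an amount between 0 and 1. Consequently it raises the index by 0 or 1. We divide the outcomes with $k>C$ into two classes.

1. *Outcomes with $C<k\le CD$.* For $j\in X$ put

$$g_j=w_k\min\{1,kh_j/r\}\,\mathbf 1\{k>C\}.$$

For the outcomes under consideration, Lemma 2 gives

$$kw_k\le Cw_k\min\{k,D\}\le C\sum_{j\in X}g_j.$$

Since $w_{k+1}\ge\frac45w_k$, the value of $g_j$ with entry $j$ present is at least $4/5$ of its value with that entry deleted, the other entries being fixed. As $\varepsilon\le1/2$,

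$$\mathbf Eg_j\le\Big(1+\frac54\cdot\frac{\varepsilon}{1-\varepsilon}\Big)\mathbf E\big[g_j\mathbf 1\{j\text{ is not deleted}\}\big]\le\frac{3c_j}{\kappa}\,\mathbf EG_j^\kappa.$$

Thus these outcomes contribute at most the first term of the required bound.

2. *Outcomes with $k>C\max\{1,D\}$.* Let $a'$ be obtained from $a$ by deleting all entries in $Q$, and let $k'$ be its index. Then $k-D\le k'\le k$ and $D<k/C$. It follows that

$$k'\ge k/2>C/2,\qquad\varepsilon^{-D}\le\exp\{2k'\ln(1/\varepsilon)/C\}\le e^{k'/20}\le(9/8)^{k'}.$$

Hence $kw_k\le2k'w_{k'}\le\varepsilon^D\varphi_{k'}$. Also, $a'(X\cup F)<b$ by the choice of $Q$.

Regard $\Phi=\sum_{i>C/2}\varphi_iB_i^\kappa(X)$ as a function of the row. We have proved that $kw_k\le\varepsilon^D\Phi(a')$ for these outcomes. The row $a'$ does not depend on the deletions in $Q$, so

$$\varepsilon^D\,\mathbf E\Phi(a')=\mathbf E\big[\Phi(a)\mathbf 1\{\text{all entries in }Q\text{ are deleted}\}\big]\le\mathbf E\Phi(a).$$

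This gives the second term. ∎

The next lemma does not refer to covering programs.

**Lemma 4.** Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be a filtration of a finite probability space, and let $S$ be a random subset of $\{1,\dots,n\}$. Let $S'_t$ be drawn from the conditional distribution of $S$ given $\mathcal F_{t-1}$, conditionally independently of everything else.

Let $R_t$ be an $\mathcal F_{t-1}$-measurable set with $|R_t|\le d_0$. For every set $X$, let $f_t(X)$ be an $\mathcal F_t$-measurable random variable which depends on $X$ only through $X\cap R_t$. Suppose that $0\le f_t(X)\le\omega_t\le1$, where $\omega_t$ is $\mathcal F_t$-measurable. Then, for $0<\eta\le1$,

$$\sum_t\mathbf Ef_t(S'_t)\le2\sum_t\mathbf Ef_t(S)+3d_0\eta\sum_t\mathbf E\omega_t+2\ln(e^2/\eta)\,\mathbf E|S|.$$

**Proof.** Let $J_t$ be the set of those $j$ for which $\mathbf P\{j\in S\mid\mathcal F_u\}\ge\eta$ for some $0\le u\le t$, and let $J_{-1}=\emptyset$. Put

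$$Y_t=S\cap J_t,\qquad\nu_t=\mathbf E|S\cap(J_t\setminus J_{t-1})|.$$

The sets $J_t$ increase, so $\sum_{t\ge0}\nu_t\le\mathbf E|S|$.

Let $H$ denote entropy with natural logarithms. A $(0,1)$-variable with mean $p\ge\eta$ has entropy at most $p\ln(e/p)\le p\ln(e/\eta)$. Given $\mathcal F_t$, the set $Y_t$ is determined by $Y_{t-1}$ and the indicators of $j\in S$ for $j\in J_t\setminus J_{t-1}$. Each of these indicators has conditional mean at least $\eta$. Therefore, for $t\ge0$,

$$H(Y_t\mid\mathcal F_t)\le H(Y_{t-1}\mid\mathcal F_t)+\nu_t\ln(e/\eta).$$

Put $I_t=H(Y_{t-1}\mid\mathcal F_{t-1})-H(Y_{t-1}\mid\mathcal F_t)$. Summing the preceding inequalities gives

$$\sum_{t=1}^mI_t\le\ln(e/\eta)\,\mathbf E|S|. \tag{11}$$

For distributions $P,P'$ and a function $0\le f\le1$, the variational inequality for relative entropy gives

$$\mathrm{KL}(P\,\|\,P')\ge-\mathbf E_Pf-\ln\mathbf E_{P'}e^{-f}\ge-\mathbf E_Pf+\tfrac12\mathbf E_{P'}f.$$

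Condition on $\mathcal F_{t-1}$. Take for $P$ the joint distribution of $Y_{t-1}$ and the atom of $\mathcal F_t$, and for $P'$ the product of its two marginals. The average of $\mathrm{KL}(P\,\|\,P')$ is $I_t$. Hence

$$\mathbf Ef_t(S'_t\cap J_{t-1})\le2\,\mathbf Ef_t(S\cap J_{t-1})+2I_t. \tag{12}$$

It remains to remove $J_{t-1}$. Given $\mathcal F_t$, the set $S'_t$ meets $R_t\setminus J_{t-1}$ with probability at most $d_0\eta$. Thus

$$\mathbf Ef_t(S'_t)\le\mathbf Ef_t(S'_t\cap J_{t-1})+d_0\eta\,\mathbf E\omega_t. \tag{13}$$

If $f_t(S\cap J_{t-1})\ne f_t(S)$, then $S$ meets $R_t\setminus J_t$ or $J_t\setminus J_{t-1}$. The first event has probability at most $d_0\eta$ given $\mathcal F_t$. The second has probability at most $\nu_t$. Thus

$$\mathbf Ef_t(S\cap J_{t-1})\le\mathbf Ef_t(S)+d_0\eta\,\mathbf E\omega_t+\nu_t. \tag{14}$$

Combine (12)-(14), sum over $t$ and use (11). ∎

We return to the optimal solution $S$. Let $\mathcal F_t$ be generated by $a_1,\dots,a_t$, and let $S'_t$ be as in Lemma 4. We add a subscript $t$ to the quantities associated with row $t$.

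The row $(h_t,b_t)$ and the state at its arrival are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the set $S'_t$ is independent of the deletions in row $t$. We may therefore apply Lemma 3 with $X=S'_t$. Summing over rows and scales, we obtain

$$V\le CL\,\mathbf EZ+3C\,\Sigma_1+\Sigma_2, \tag{15}$$

where, with $G_{tj}=\sum_\kappa G^\kappa_{tj}\le2$,

$$\Sigma_1=\sum_jc_j\sum_t\mathbf E\big[G_{tj}\mathbf 1\{j\in S'_t\}\big],\qquad\Sigma_2=\sum_\kappa\sum_{i>C/2}\kappa\varphi_i\sum_t\mathbf EB^\kappa_{ti}(S'_t).$$

1. *Upper bound of $\Sigma_1$.* For each column $j$, apply Lemma 4 to the random set $S\cap\{j\}$ with

$$R_t=\{j\},\qquad\omega_t=G_{tj}/2,\qquad f_t(X)=\omega_t\mathbf 1\{j\in X\},\qquad\eta=\frac1{36d}.$$

By (7), $\sum_tG_{tj}\le L$. Multiplying by $2c_j$ and summing over $j$ gives

$$\Sigma_1\le\big(2L+4\ln(e^2/\eta)\big)\mathbf EZ+3\eta\,\mathbf E\sum_{t,j}c_jG_{tj}.$$

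An update with $k>C$ satisfies $\sum_jc_j\delta_j^\kappa\le d\kappa w_k\le(d/C)\kappa kw_k$. The last expectation is therefore at most $dV/C$, and

$$3C\,\Sigma_1\le O(C\ln d)\,\mathbf EZ+V/4. \tag{16}$$

2. *Upper bound of $\Sigma_2$.* Fix $\kappa$ and $i>C/2$. Columns cheaper than $\kappa$ belong to $F$, so their presence in $X$ does not affect $B^\kappa_{ti}(X)$. Apply Lemma 4 to the random set $S_\kappa=\{j\in S:c_j\ge\kappa\}$. Take for $R_t$ the support of $h_t$, and put

$$f_t=B^\kappa_{ti},\qquad\omega_t=\mathbf 1\{\kappa\text{ is open with index }i\text{ at the arrival of row }t\},\qquad\eta=\eta_i=\frac{(8/9)^i}{24d}.$$

A row with $\omega_t=1$ is not void, so $S$ satisfies it. Hence $f_t(S_\kappa)=0$ for all $t$. Since $3d\eta_i\varphi_i=iw_i/4$, multiplying by $\kappa\varphi_i$ and summing over $\kappa$ and $i$ gives

$$\Sigma_2\le V/4+2\Big(\sum_\kappa\kappa\,\mathbf E|S_\kappa|\Big)\sum_{i>C/2}\varphi_i\ln(e^2/\eta_i).$$

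The scales are distinct powers of 2, so $\sum_\kappa\kappa|S_\kappa|\le2Z$. Furthermore, $\ln(e^2/\eta_i)=O(i+\ln d)$, so by (10) the last sum is $O(\ln d)$. Thus

$$\Sigma_2\le V/4+O(\ln d)\,\mathbf EZ. \tag{17}$$

From (15)-(17) we get $V\le V/2+O(C\ln d)\,\mathbf EZ$. Since $V$ is finite, Proposition 2 follows. ∎

## 5 Concluding remarks

For every fixed $0<\varepsilon\le1/2$, Theorems 1 and 2 show, with no complexity assumption, that the best ratio is $\Theta(\log d)$ for weighted set cover, weighted multicover and all covering programs with equal costs. The necessity of the further factor $\log(1/\varepsilon)$ is proved here only for polynomial time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The same algorithm also has a guarantee when there is no noise. Take $C=40\ln(2\mu m)$ in Section 3. Then $kw_k=O(1/m)$ for $k>C$. Every open scale of a non-void row satisfies $\kappa\le Z$, so the open scales of one row sum to at most $2Z$. Hence $V\le(CL+O(1))Z$, and (9) gives the ratio $O(\log d\,\log(2\mu m))$ on every input.

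Our bounds compare expected cost with expected optimum, and they require the values of the coefficients to be chosen before the deletions. When both costs and coefficients are unrestricted, a gap remains between $\log d\,\log(1/\varepsilon)$ and $\log d\,\log(d/\varepsilon)$. We do not know whether $\mu$ can be removed from Theorem 2 in that case.
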